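\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\sR}{\mathsf R}
\newcommand{\sX}{\mathsf X}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal Sweep Algorithms for Free Field Theory and $\phi^4_2$:\\
The Barrier Is at $z=1/(d+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how far critical slowing down can be reduced by
algorithms which update each lattice site once per sweep, in an order that does
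not depend on the field. The exponent $z$ is defined by the number of sweeps
needed to decorrelate every observable. For free field theory in $d$ dimensions
every such algorithm has $z\ge1/(d+1)$, and $z\ge1/2$ if the lattice is swept
layer by layer, as in the lexicographic order. The updates need only preserve
the equilibrium distribution, and the underlying inequality holds in any theory
obeying an infrared bound. Both exponents can be approached arbitrarily closely,
uniformly in the volume, on lattices whose side is a multiple of a suitable
block size. For the first we use Local Hybrid Monte Carlo with a fictitious
momentum carried from site to site. For the second, in $d\ge2$, ordinary
overrelaxation and heatbath updates with some sites skipped suffice. Thus the
conjectured barrier at $z=1$ can be passed. The optimal exponents are also $1/3$
and $1/2$ for bounded observables in the continuum limit of two-dimensional
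$\phi^4$ theory, at any coupling, in a fixed physical volume.
\end{abstract}

\section{Introduction}

Adler's overrelaxation algorithm \cite{adler} lowers the dynamical critical
exponent of free field theory from the diffusive value $z=2$ to $z=1$
\cite{neuberger,wolff}. It is the free field case of the Local Hybrid Monte
Carlo (LHMC) algorithm \cite{kennedy,bitar}. Bathas and Neuberger \cite{bathas}
showed that a certain class of generalizations does no better, and suggested
that $z\approx1$ is a barrier for local algorithms.

Horv\'ath and Kennedy \cite{hk} found that the order of the sites matters. In an
infinite volume a single tuned lexicographic sweep decorrelates the
magnetization of a free field, which an even/odd sweep cannot do. Other modes
become slower, so the conjectured barrier for the slowest observable was not
contradicted, and they pointed out that it was unproved even for free fields.

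Their example also shows why a proof is difficult. A sequential sweep has no
light cone, since one pass can carry information across the whole lattice. The
known bounds $z\ge2-\eta$ \cite{halperin} and $z\ge2$ \cite{masaoka} concern
local dynamics in continuous time with detailed balance, and do not apply to it.

The purpose of this paper is to find the true barrier. We allow any sequence of
sweeps in which each site is updated once and each update preserves equilibrium.
The updates may be nonlinear and irreversible, and may use auxiliary variables.
For free field theory we obtain the following lower bounds.
\begin{center}
\begin{tabular}{lcl}
order of sites & lower bound on $z$ & approached by\\ \hline
even/odd & $1$ & Adler's algorithm \cite{neuberger,wolff}\\
layer by layer & $1/2$ & ordinary LHMC with skipped sites ($d\ge2$)\\
arbitrary & $1/(d+1)$ & LHMC with a carried momentum
\end{tabular}
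\end{center}
The last two algorithms include heatbath sweeps, and come arbitrarily close to
the stated exponents on lattices whose side is a multiple of a block size. The
last two rows remain true for bounded observables of the interacting $\phi^4_2$
theory, when the continuum limit is taken in a fixed physical volume.

The exponents have a simple origin. Half way through a sweep there is a front
between updated and untouched sites, and the field must be in equilibrium at
that moment too. Suppose a sweep shifts the field by a fraction $1/N$ of a smooth
bump with unit action whose width is the correlation length $\xi$. A flat front
then costs an action $\xi/N^2$, so $N\gtrsim\xi^{1/2}$. If we instead treat small
bumps of width $b$ one after another, the front costs only
$b^{d-1}\xi^{2-d}/N^2$, but the ripples left behind cost $\xi^2/(bN)^2$. The best
choice of $b$ gives $N\sim\xi^{1/(d+1)}$.

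Our constructions borrow the hierarchy of bumps from multigrid Monte Carlo
\cite{goodman,bpx} and the travelling auxiliary variable from Creutz's demon
\cite{creutz}. Rotation by two nearly parallel reflections is the mechanism of
Grover's algorithm \cite{grover}. Algorithms in which the field itself selects
the next site are outside our class. An example is event-chain Monte Carlo, for
which Lei and Krauth \cite{lei} give heuristic and numerical evidence of $z=0$ in
the massless free theory for $d\ge2$.

Section~\ref{sec:setup} defines the algorithms and their cost. We prove the lower
bounds in section~\ref{sec:lower} and construct the two optimal schemes in
section~\ref{sec:upper}. Appendix~\ref{app:A} completes the calculation for the
layered scheme, Appendix~\ref{app:B} supplies the functional analysis, and
Appendix~\ref{app:C} treats $\phi^4_2$.

\section{Sweep Algorithms for Scalar Field Theory}\label{sec:setup}

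\subsection{The Action}

Let $\Lambda=\Z_L^d$ with $L\ge4$ even. We write $(f,g)$ and $|f|$ for the
Euclidean inner product and norm of functions on sites or links, and $\nabla$ for
the lattice gradient, so that $|\nabla f|^2=(f,-\Delta f)$. We also use the norms
\[
  |f|_r^2\equiv|\nabla f|^2+r^{-2}|f|^2 .
\]
The action is
\begin{equation}
  S[\phi]=\tfrac12|\nabla\phi|^2+\sum_xV(\phi_x),\label{eq:action}
\end{equation}
with $V$ smooth and such that the distribution $\nu\propto e^{-S}$ has finite
second moments. The free field has $V=\frac12m^2\phi^2$ and $\xi=1/m$.
Expectations are denoted by $\av{\cdot}$, we put $\|F\|^2=\av{F^2}$, and
$\partial F$ is the gradient with respect to $\phi$. Positive constants $c,C$
depend only on $d$ unless we say otherwise.

The infrared bound of Fr\"ohlich, Simon and Spencer \cite{fss} states that
\begin{equation}
  \Var\,(w,\nabla\phi)\le K|w|^2\qquad\mbox{for every function $w$ on links,}
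  \label{eq:ir}
\end{equation}
with $K=1$, whatever $V$ may be. It also holds, with $K=1/\beta$, for each spin
component in the Ising and $O(N)$ models.

\subsection{Local Hybrid Monte Carlo Updates}

An LHMC update at $x$ takes a standard Gaussian momentum $p$ and solves
\begin{equation}
  \dot\phi_x=p,\qquad\dot p=\Delta\phi_x-V'(\phi_x)\label{eq:lhmc}
\end{equation}
exactly for a prescribed time $t$, the other sites being frozen. This preserves
the joint distribution of $\phi$ and $p$. Taking $t=0$ skips the site.

In \emph{ordinary} LHMC the momentum is drawn afresh for each update. For the
free field this is Adler's update with overrelaxation parameter
$\zeta=1-\cos(t\sqrt{2d+m^2})$. We may instead use the final value of $p$ to
start the update at the next site, in which case we say that the momentum is
\emph{carried}.

\subsection{Sweeps and Their Cost}

\begin{definition}
The state consists of $\phi$ and any auxiliary variables, with an equilibrium
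distribution whose $\phi$-marginal is $\nu$. An \emph{update at $x$} is a Markov
step which preserves this distribution and changes no $\phi_y$ with $y\ne x$. A
\emph{sweep} consists of one update, possibly trivial, at each site. A
\emph{sweep algorithm} is a sequence of sweeps. The orders and the updates may
vary from sweep to sweep, and may be chosen at random independently of the state.
\end{definition}

A sweep is \emph{even/odd} if it visits one sublattice before the other. It is
\emph{layered} if the sites of each layer $n(x)=\mbox{constant}$ are visited
consecutively, where $n(x)$ is either a coordinate or $\sum_\mu x_\mu\bmod L$.
The usual lexicographic order is layered.

Start in equilibrium and let $\phi(t)$ be the field after $t$ sweeps. Let
$\rho(t)$ be the supremum of the correlation coefficient of $F[\phi(0)]$ and
$G[\phi(t)]$ over all $F,G\in L^2(\nu)$. We measure the cost by
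\[
  \tau\equiv\min\{t:\rho(t)\le\tfrac12\},
\]
and define $z$ by $\tau\sim\xi^z$. The upper bounds of Theorem~\ref{thm:upper}
give exponential decay of $\rho$, so they also bound the exponential and
integrated autocorrelation times. Our lower bounds concern $\tau$ itself.

\section{Lower Bounds for Three Orderings}\label{sec:lower}

\subsection{The Action of a Front}

Fix an order of the sites, and let $\Lambda_i$ be the set of the first $i$ of
them. If a sweep changes the field by $h$, then after $i$ updates it has changed
it by $1_{\Lambda_i}h$. Put
\[
  [h]\equiv\max_i|\nabla(1_{\Lambda_i}h)| ,\qquad
  \alpha\equiv\begin{cases}0&\mbox{for even/odd orders,}\\
  1/2&\mbox{for layered orders,}\\ d/(d+1)&\mbox{for arbitrary orders.}\end{cases}
\]

\begin{lemma}\label{lem:front}
If $Q$ is a cube of side $R\le L$, then $|1_Qh|\le CR^\alpha[h]$ for all $h$.
\end{lemma}

\begin{proof}
Let $I$ be a set of consecutively visited sites, each of which has a neighbour
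outside $I$. Since $1_I$ is the difference of two functions $1_{\Lambda_i}$,
\[
  |1_Ih|\le|\nabla(1_Ih)|\le2[h].
\]
There are two sublattices, and $Q$ meets at most $dR$ layers, so the first two
cases follow. Taking $I$ to be a single site disposes of bounded $R$.

For an arbitrary order we may thus assume $b\equiv\lfloor R^{d/(d+1)}\rfloor\ge2$.
Divide $Q$ into at most $(R/b)^d$ boxes with sides between $b$ and $2b$. For a
box $Q'$ choose $i$ so that $Q'\cap\Lambda_i$ and $Q'\setminus\Lambda_i$ each
contain at least a third of its sites. Join $x\in Q'\cap\Lambda_i$ to
$y\in Q'\setminus\Lambda_i$ by the path in $Q'$ which adjusts the coordinates one
after another. Some link $e$ of this path leads from a site $x'\in\Lambda_i$ to a
site outside $\Lambda_i$, and there $|\nabla_e(1_{\Lambda_i}h)|=|h_{x'}|$.
Comparing $h_x$ and $h_y$ with $h_{x'}$ gives
\[
  h_x^2+h_y^2\le C\sum_{e\in\mathrm{path}}
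  \Bigl\{b\,(\nabla_eh)^2+\bigl(\nabla_e(1_{\Lambda_i}h)\bigr)^2\Bigr\}.
\]
Now sum over the pairs $x,y$. Each site occurs in at least $b^d/3$ pairs, and
each link lies on at most $Cb^{d+1}$ paths. Hence
\[
  |1_{Q'}h|^2\le Cb^2\sum_{e\subset Q'}(\nabla_eh)^2+Cb\,[h]^2 .
\]
Summing over the boxes and using $|\nabla h|\le[h]$ we obtain
$|1_Qh|^2\le C(b^2+R^db^{1-d})[h]^2$, which is the claim.
\end{proof}

\subsection{Autocorrelations of Block Spins}

The worst front depends on $h$, which is random. We remove this dependence by
duality.

\begin{theorem}\label{thm:lower}
Let $\nu$ be any distribution with finite second moments satisfying
(\ref{eq:ir}). Let $\Omega=(f,\phi)$, where $|f|=1$ and $f$ is supported in a cube
of side $R\le L$. For every sweep algorithm started in equilibrium,
\[
  \bigl\langle(\Omega(t)-\Omega(0))^2\bigr\rangle\le CK\,t^2R^{2\alpha}
\]
with $\alpha=d/(d+1)$. We may take $\alpha=1/2$ if all the sweeps are layered,
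and $\alpha=0$ if they are all even/odd.
\end{theorem}

\begin{proof}
Condition on the choice of orders and updates. By the triangle inequality it
suffices to consider one sweep. By Lemma~\ref{lem:front}, $(f,h)$ is a
well-defined linear function of the list $(\nabla(1_{\Lambda_i}h))_i$, of norm at
most $CR^\alpha$ when lists are normed by their longest entry. The Hahn--Banach
theorem extends it to all lists. There are therefore link functions $w_i$,
depending only on $f$ and the order, such that
\[
  (f,h)=\sum_i\bigl(w_i,\nabla(1_{\Lambda_i}h)\bigr)\quad\mbox{for all $h$},
  \qquad\sum_i|w_i|\le CR^\alpha .
\]
Take $h=\phi(1)-\phi(0)$. Then $1_{\Lambda_i}h=\phi^{(i)}-\phi(0)$, where
$\phi^{(i)}$ is the field after $i$ updates. Both fields have distribution $\nu$,
so by (\ref{eq:ir}) the $i$th term has $L^2$ norm at most $2\sqrt K|w_i|$. Summing
over $i$ proves the theorem.
\end{proof}

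\begin{corollary}\label{cor:lower}
If $V''\le\kappa$ with $L^{-2}\le\kappa\le1$, then every sweep algorithm for the
action (\ref{eq:action}) has $\tau\ge c\,\kappa^{-(1-\alpha)/2}$. In particular,
for the free field with $1\le\xi\le L$,
\[
  \tau\ge c\,\xi\quad\mbox{(even/odd)},\qquad
  \tau\ge c\,\xi^{1/2}\quad\mbox{(layered)},\qquad
  \tau\ge c\,\xi^{1/(d+1)}\quad\mbox{(any order)}.
\]
\end{corollary}

\begin{proof}
Take $R=\lfloor\kappa^{-1/2}\rfloor$ and a bump $f$ with $|\nabla f|\le C/R$.
Integration by parts gives $\Cov(\Omega,(f,\partial S))=1$ and
$\|(f,\partial S)\|^2=\av{(f,\partial^2S\,f)}\le C/R^2$. Thus
$\Var\Omega\ge cR^2$, and the normalized autocorrelation function of $\Omega$ is
at least $1-Ct^2R^{2\alpha-2}$.
\end{proof}

In the same way, a model obeying (\ref{eq:ir}) with bounded $K$ and with
$\Var\Omega\ge cR^{2-\eta}$ at $R\sim\xi$ has $z\ge1-\alpha-\eta/2$.

Theorem~\ref{thm:lower} is consistent with the result of \cite{hk}, and shows how
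large a lattice it requires. Taking $R=L$, the autocorrelation of the free field
magnetization after one layered sweep is at least $1-CL/\xi^2$. No layered sweep
can therefore decorrelate it unless $L\ge c\,\xi^2$.

\section{Two Optimal Updating Schemes}\label{sec:upper}

Fix $0<\delta<1/12$ and a large number $\xi$. Let $\ell$ be the largest power of
two not exceeding $\xi^{1-3\delta}$, and let $L$ be any multiple of $2d\ell$. Our
assumptions on the theory are
\begin{gather}
  |V''|\le\kappa\equiv\xi^{-2+\delta},\label{eq:curv}\\
  \Var F\le\xi^2\av{|\partial F|^2}\quad\mbox{for all $F$}.\label{eq:poincare}
\end{gather}
They hold for the free field with $m=1/\xi$. By the Brascamp--Lieb inequality
\cite{bl} they hold more generally whenever $\xi^{-2}\le V''\le\xi^{-2+\delta}$.

\begin{theorem}\label{thm:upper}
Assume (\ref{eq:curv}) and (\ref{eq:poincare}), with $\xi\ge\xi_0(d,\delta)$ and
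$L$ a multiple of $2d\ell$. There are sweep algorithms with
\[
  \rho(t)\le2\exp\bigl(-t/\xi^{z+6\delta}\bigr)
\]
of the following two kinds.
\begin{itemize}
\item[(a)] For $d\ge1$, with $z=1/(d+1)$: heatbath updates and LHMC updates with
carried momenta.
\item[(b)] For $d\ge2$, with $z=1/2$: layered sweeps of heatbath and ordinary LHMC
updates.
\end{itemize}
The orders and trajectory lengths do not depend on $V$.
\end{theorem}

Since $\delta$ is arbitrarily small, the exponents $1/(d+1)$ and, for $d\ge2$,
$1/2$ in Corollary~\ref{cor:lower} cannot be improved.

\subsection{A Criterion for Fast Relaxation}

From now on $B$ denotes a quantity bounded by $C(\log\xi)^C$, where $C$ may depend
on $d$ and $\delta$; its value may change from line to line. Note that
$B\kappa\ell^2\le B\xi^{-5\delta}$ is small.

A \emph{cycle} is a finite sequence of LHMC sweeps which inherits no momenta from
the past. Its output is a smooth function $\phi'=\Phi(\phi,p,\tilde p)$ of the
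input field and of independent standard Gaussian momenta, which we divide into two
vectors $p$ and $\tilde p$. We require that varying $p$ can move the field in any
direction by an amount of unit action.

\begin{definition}\label{def:complete}
A family of $J\le B$ cycles $\Phi_1,\dots,\Phi_J$ is \emph{complete} if there are
constant real linear maps $\Gamma_j,D_j$ such that
\begin{itemize}
\item[(i)] $\sum_j\Gamma_jD_j=1$, $\;|D_jf|\le B|f|_\ell$, and
$|\Gamma_jv|_\ell\le B|v|$;
\item[(ii)] $|(\partial_p\Phi_j-\Gamma_j)v|_\ell\le B\kappa\ell^2|v|$ at every
point $(\phi,p,\tilde p)$.
\end{itemize}
\end{definition}

Let $P_j$ be the transition operator of $\Phi_j$, and $P_0$ that of a heatbath
update of the odd sites followed by one of the even sites. We pad them all with
trivial sweeps to a common length $T$. The algorithm repeatedly runs one of them,
chosen uniformly at random, so its transition operator for $T$ sweeps is
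$P=(J+1)^{-1}\sum_{j=0}^JP_j$.

\begin{proposition}\label{prop:gap}
Assume (\ref{eq:curv}) and (\ref{eq:poincare}). If the family is complete and
$\xi$ is large, then $\|PF\|\le\exp(-\ell^2/(B\xi^2))\,\|F\|$ whenever $\av F=0$.
\end{proposition}

This is proved in Appendix~\ref{app:B}. Since
$B\ell^z(\xi/\ell)^2\le\xi^{z+6\delta}$ for large $\xi$, Theorem~\ref{thm:upper}
follows once we construct complete families with $T\le B\ell^z$.

\subsection{Updates with a Carried Momentum}

For $y\in s\Z^d$ define the tent
\[
  \psi_{s,y}(x)=\prod_\mu\bigl(1-|x_\mu-y_\mu|/s\bigr)_+ .
\]
The tents of width $s$ sum to one. They fall into $2^d$ \emph{classes} according
to $y/s\bmod2$, and the supports within a class are cubes separated by walls one
site thick. We construct a cycle for each $s=1,2,4,\dots,\ell$ and each class. The
walls are frozen, so the cubes evolve independently. Each cube has one momentum,
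drawn at the start of the cycle and carried throughout it. These momenta form the
vector $p$.

\subsubsection{The Order of the Sites}

Consider one cube, and put
\[
  u=c_0s^{1-d/2}\psi_{s,y},\qquad b=\lceil s^{d/(d+1)}\rceil,\qquad
  N=\lceil s^{1/(d+1)}\rceil .
\]
We build up the function $u$ from zero in $N$ rounds. A round has $2^d$ sweeps,
one for each class of the small tents $\psi_{b,y'}$. A sweep goes through the
small tents of its class one after another. It visits the support of each
lexicographically, and adds $u_x\psi_{b,y'}(x)/N$ at the site $x$. After any visit
the function built so far has the form
\[
  g=\frac iN\,u+\frac1N\,u\sum_{y'\in Y}\psi_{b,y'}+\frac1N\,u\,\psi_{b,y''}1_I ,
\]
where $I$ is an initial segment of the support of $\psi_{b,y''}$. The sum over $Y$
lies in $[0,1]$ and has gradient at most $C/b$ on each link. The set $I$ has at
most $Cb^{d-1}$ boundary links. Therefore
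\begin{equation}
  |\nabla g|^2\le Cc_0^2\Bigl(1+\frac{s^2}{N^2b^2}+\frac{s^{2-d}b^{d-1}}{N^2}\Bigr)
  \le Cc_0^2\le\frac34 \label{eq:budget}
\end{equation}
for a small $c_0=c_0(d)$. By convexity this remains true while a value is being
raised continuously.

\subsubsection{The Trajectory Lengths}

With $V=0$ the equations (\ref{eq:lhmc}) read $\dot g_x=q$, $\dot q=\Delta g_x$,
and they conserve $q^2+|\nabla g|^2$. Start from $g=0$, $q=1$. Define the
trajectory length of each visit to be the time in which $g_x$ increases by the
amount prescribed above. By (\ref{eq:budget}) we have $q\ge1/2$ throughout, so
these times exist, and the total time spent at $x$ is at most $2u_x$. At the end
$g=u$. The cycle consists of the true updates (\ref{eq:lhmc}) in this order and
with these fixed lengths.

Let $(f,q')$ be the derivative of the true trajectory with respect to the initial
momentum of the cube. It starts at $(0,1)$ and obeys
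\[
  \dot f_x=q',\qquad\dot q'=\Delta f_x-V''(\phi_x)f_x .
\]
If $q_*=\sup|q'|$, then $|f_x|\le2u_xq_*$ at all times. The flow with $V=0$ is an
isometry, so Duhamel's formula gives
\[
  \bigl(|\nabla(f-g)|^2+(q'-q)^2\bigr)^{1/2}\le4\kappa|u|^2q_*\le C\kappa s^2q_* .
\]
Hence $q_*\le1+C\kappa s^2q_*$, so $q_*\le2$, and at the end
$|\nabla(f-u)|\le C\kappa s^2$. As $f-u$ vanishes outside the cube, also
$|f-u|_\ell\le C\kappa s^2$.

Let $\Gamma_jv=\sum_yv_yu_{s,y}$, where $u_{s,y}$ is the function $u$ of the cube
centred at $y$ and the sum runs over the class. Functions supported in different
cubes are orthogonal for $|\cdot|_\ell$. Thus (ii) holds, and
$|\Gamma_jv|_\ell\le C|v|$.

\subsubsection{Completeness}

The rest of (i) is the usual multilevel decomposition \cite{bpx}. Let $Q_s$ be the
Euclidean projection onto the span of all tents of width $s$. These spaces are
nested, and $Q_1=1$. Using local averages of $f$ as coefficients, the Poincar\'e
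inequality on cubes gives $|f-Q_sf|\le Cs|\nabla f|$. Hence in
\[
  f=\sum_{s<\ell}(Q_s-Q_{2s})f+Q_\ell f
\]
the term of width $s$ has Euclidean norm at most $Cs|f|_\ell$. The Gram matrix of
the one-dimensional tents is at least $s/3$, so
$|\sum_yv_yu_{s,y}|\ge cs|v|$ when the sum is over all $y$. The coefficient vector
of each term therefore has norm at most $C|f|_\ell$. Sorting the coefficients by
class defines the $D_j$. The family is complete with $T\le C\ell^{1/(d+1)}$, which
proves Theorem~\ref{thm:upper}(a).

\subsection{Layered Overrelaxation}\label{sec:layered}

Now let $d\ge2$ and let no momentum be carried. The action which the momentum
supplied will be stored in high frequency modes of the field.

Give the site $x$ the layer $n=\sum_\mu x_\mu\bmod L$ and the colour
$\chi=\sum_\mu\mu x_\mu\bmod d$. Each site has one neighbour of every colour in
each adjacent layer. To \emph{reflect} a site is to make an ordinary LHMC update
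of length $\pi/\sqrt{2d}$. For $V=0$ this is
\begin{equation}
  f_x\mapsto-f_x+\frac1d\sum_{y\sim x}f_y,\label{eq:reflect}
\end{equation}
the orthogonal reflection along $1_{\{x\}}$ for the form $|\nabla f|^2$.
Orthogonality in this subsection refers to that form.

We use two kinds of layered sweep, which we call \emph{stages}. A \emph{long}
stage reflects all sites in a union of non-adjacent slabs of layers, in increasing
or decreasing order of $n$. A \emph{short} stage reflects prescribed colours in
non-adjacent layers. All other sites are skipped. Here we analyze the stages for
$V=0$ on functions $w(n,\chi)$ of layer and colour alone.
Appendix~\ref{app:A} removes both restrictions.

\subsubsection{Slopes and Spare Modes}

Write $w=\bar w+a$, where $\bar w(n)$ is the average over colours, and let
$g_n=\bar w(n+1)-\bar w(n)$ be the \emph{slopes}. Up to a normalization,
\[
  |\nabla w|^2=d^2\sum_n|g_n|^2+2d\sum_{n,\chi}|a(n,\chi)|^2 .
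\]
Functions with $\bar w=0$ will be called \emph{spare}; they satisfy
$|\nabla a|^2=2d|a|^2$. The functions supported in layer $n$ form a space
$H_n=\R\sigma_n\oplus A_n$, where $\sigma_n$ is the indicator of the layer and
$A_n$ is spare. We need three operations.

The first is the reflection $\sR_n$ of the whole layer $n$. It exchanges $g_{n-1}$
and $g_n$, and changes the sign of the component in $A_n$.

The second is $\Theta:\bar w+a\mapsto\bar w-a$. The product $(\sR_n\sR_{n+1})^3$
only changes the signs in $A_n$ and $A_{n+1}$. Applying it for all
$n\equiv0\bmod4$, and then for all $n\equiv2\bmod4$, gives $\Theta$ in twelve short
stages.

The third is an isometry $\sX_n$ of $H_n$, extended by the identity on the
orthogonal complement, which maps $\sigma_n$ into $A_n$. If $a(n,\cdot)=0$, then
$\sX_n$ replaces both $g_{n-1}$ and $g_n$ by their mean and stores the excess
action in $A_n$. For even $d$ we obtain $\sX_n$ by reflecting half of the colours.

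For odd $d$ we approximate it. Let $e_1,e_2\in H_n$ be the unit vectors of two
colours, and $\mathsf r_1,\mathsf r_2$ the reflections along them. The cosine of
the angle between $e_i$ and $\Theta e_i$ is $2/d-1$. Hence
$\mathsf r_i\Theta\mathsf r_i\Theta$ rotates the plane of $e_i$ and $\sigma_n$
through $2\arccos(2/d-1)$. This is an irrational multiple of $\pi$, because the
only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$. Two
such rotations with different axes generate a dense subgroup of the rotation group
of $\mathrm{span}(e_1,e_2,\sigma_n)$. Let $\sX_n$ be a rotation of this space
taking $\sigma_n$ to a multiple of $e_1-e_2$. The Solovay--Kitaev theorem
\cite{dawson} states that for a finite set generating a dense subgroup of $SU(2)$,
and hence of $SO(3)$, every element is within $\epsilon$ of a word of length
$O(\log^4(1/\epsilon))$ in the generators and their inverses. So $B$ short stages
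realize $\sX_n$ to accuracy $\ell^{-2}$, simultaneously on any set of non-adjacent
layers. We use the exact $\sX_n$ here and account for the error in
Appendix~\ref{app:A}.

\subsubsection{Rotating a Spare Mode into a Tent}

Let $s\in\{2,4,\dots,\ell\}$. Cut the layers into blocks of length $2s$, starting
either at $0$ or at $s$; these are the two classes. All blocks are treated in
parallel, so consider the block $0\le n\le2s$.

The function $\sigma_s$ has slopes $g_{s-1}=1$ and $g_s=-1$. Applying
$\sR_{s-1},\dots,\sR_1$ in turn moves the first of these to $g_0$. Then, for
$l=s,s/2,\dots,2$, do the following in each dyadic interval $[i,i+l)$, with
$n=i+l/2$: apply $\sR_{i+1},\dots,\sR_{n-1}$, then $\sX_n$, then
$\sR_{n-1},\dots,\sR_{i+1}$. By induction $g_i$ is the only nonzero slope in the
interval beforehand, and $a(n,\cdot)=0$ because $\sX_n$ has not been used yet. The
step therefore shares $g_i$ equally between positions $i$ and $n$.

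Call the whole operation $W$. It uses $B$ stages and never touches the layers
$0,s,2s$. At its end the slopes are $\pm1/s$, so
\[
  W\sigma_s=\psi+a,
\]
where $\psi(n)=(1-|n-s|/s)_+$ and $a$ is spare, supported inside the block, and
zero in layer $s$. Since $W$ is an isometry and
$|\nabla\psi|^2=|\nabla\sigma_s|^2/s$, the angle $\theta$ between $\psi+a$ and $a$
satisfies $\sin\theta=s^{-1/2}$.

The map $W$ fixes $A_s$, and different blocks are orthogonal. On the plane of
$\psi$ and $a$, therefore, $W\sR_sW^{-1}$ is the reflection along $\psi+a$, while
$\Theta$ is the reflection along $a$. Their product rotates this plane through
$2\theta\le\pi/2$. With $q=\lceil\pi/(8\theta)\rceil\le2\sqrt s$, the operation
\[
  G=(W\sR_sW^{-1}\Theta)^q
\]
rotates it through an angle in $[\pi/4,3\pi/4]$. Consequently every linear
combination $h$ of the tents of this class can be written as
\begin{equation}
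  h=Gv+v',\qquad|v|+|v'|\le C|\nabla h|,\label{eq:tent}
\end{equation}
with spare $v,v'$ depending linearly on $h$. The operation $G$ uses $B\sqrt s$
stages, whose slabs have fewer than $s$ layers. We list these operations, for all
widths and both classes, as $G_j$ with widths $s_j$. We include the identity in
the list, with width one.

\begin{lemma}\label{lem:reduced}
For every power of two $r\le\ell$ we have $w=\sum_{s_j\le r}G_jv_j$, where $v_j$
is linear in $w$ and $|v_j|\le B|w|_r$.
\end{lemma}

\begin{proof}
For $r=1$ use the identity alone. Otherwise let $I_s$ denote linear interpolation
between multiples of $s$, and write
\[
  w=a+\sum_{s<r}(I_s-I_{2s})\bar w+I_r\bar w .
\]
The function $a$ and the term $s=1$ have Euclidean norm at most $C|\nabla w|$, and
are assigned to the identity. Every other term of the sum is a combination of
tents of one class. Its gradient has norm at most $|\nabla w|$, because $I_s$
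averages the slopes. Finally,
\[
  |\bar w(ir)|^2\le\sum_{ir\le n<(i+1)r}\Bigl(\frac2r|\bar w(n)|^2+2r|g_n|^2\Bigr),
\]
so the two classes of tents in $I_r\bar w$ each have gradient of norm at most
$C|w|_r$. Now apply (\ref{eq:tent}).
\end{proof}

There are two cycles for each $j$. Each begins with an ordinary LHMC update of
length $\pi/(2\sqrt{2d})$ on all even sites or on all odd sites, whose momenta
form the vector $p$, and continues with the stages of $G_j$. All these sweeps are
layered, and $T\le B\sqrt\ell$. Appendix~\ref{app:A} shows that the family is
complete, which proves Theorem~\ref{thm:upper}(b).

\subsection{The Continuum Limit of $\phi^4_2$}

Take $d=2$ and a torus of unit physical size, with lattice spacing $1/L$ and $L$ a
power of two. For fixed $\lambda>0$ and $m_0^2\in\R$ let
\[
  V(\phi)=L^{-2}\bigl(\tfrac14\lambda\phi^4+\tfrac12m_L^2\phi^2\bigr),
\]
where $m_L^2$ is $m_0^2$ plus the mass counterterm (1.3) of \cite{bd}, which is of
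order $-\lambda\log L$. The limit $L\to\infty$ is the non-Gaussian $\phi^4_2$
theory. Bauerschmidt and Dagallier \cite[Theorem 1.1]{bd} proved a log-Sobolev
inequality, uniform in the lattice spacing at fixed volume, which implies
(\ref{eq:poincare}) with $\xi=C(\lambda,m_0^2)L$.

Since $V''$ is now unbounded we use bounded observables. Let $\tau_\infty$ be the
first $t$ such that $|\Cov(F[\phi(0)],G[\phi(t)])|\le1/2$ for all $|F|,|G|\le1$.

\begin{theorem}\label{thm:phi4}
Fix $\lambda>0$, $m_0^2\in\R$ and $\epsilon>0$, and let $L$ be a sufficiently
large power of two. Every sweep algorithm for this theory has
$\tau_\infty\ge L^{1/3-\epsilon}$, and every layered one has
$\tau_\infty\ge L^{1/2-\epsilon}$. With $\delta=\delta(\epsilon)$ small, scheme (a)
has $\tau_\infty\le L^{1/3+\epsilon}$ and scheme (b) has
$\tau_\infty\le L^{1/2+\epsilon}$.
\end{theorem}

The proof is in Appendix~\ref{app:C}.

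\section{Conclusions}

Sweep algorithms do face a barrier, and its height is set by the order of the
sites. For free fields the conjectured bound $z\ge1$ holds for even/odd sweeps,
whatever the update rule. Sequential orders lower the optimal exponent to $1/2$
for layered sweeps in $d\ge2$, and to $1/(d+1)$ for arbitrary sweeps. Horv\'ath
and Kennedy asked in effect whether the benefits of ordering survive interactions.
For $\phi^4_2$ in a fixed volume the optimal exponents for bounded observables are
those of the free theory.

These results are asymptotic. We have not optimized the constants or the
logarithms, and make no claim about performance at presently accessible
correlation lengths. If only heatbath and ordinary LHMC updates are allowed, but
in any order, the optimal free field exponent for $d\ge2$ lies between $1/(d+1)$
and $1/2$, and we have not determined it. Gauge theories also remain open, since
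the lower bound would need a gauge invariant substitute for (\ref{eq:ir}).

\appendix

\section{Completeness of the Layered Scheme}\label{app:A}

Let $U$ be a stage with $V=0$ whose slabs have at most $r$ layers. It now acts on
arbitrary lattice functions, and it preserves $|\nabla f|$.

\begin{lemma}\label{lem:stage}
If a source $v_x$ is added to the right hand side of (\ref{eq:reflect}) at each
reflected site, the output of $U$ changes by a function $h$ with
$|h|_r\le C\sqrt r\,|v|$. Moreover $|Uf-f|\le C\sqrt r\,|\nabla f|$.
\end{lemma}

\begin{proof}
On functions supported on the reflected sites, let $(Eh)_x$ be $1/d$ times the sum
of $h$ over the neighbours reflected before $x$. Then $h=Eh+v$. As $E$ is a
contraction and $E^r=0$, we have $|h|\le r|v|$ and
\[
  |\nabla h|^2=2d\,(h,h-Eh)=2d\,(h,v)\le2dr|v|^2 .
\]
The same estimate holds for the transpose of $E$. Since
$Uf-f=(1-E)^{-1}\Delta f/d$ on the reflected sites,
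\[
  (v,Uf-f)=d^{-1}\bigl((1-E^T)^{-1}v,\Delta f\bigr)\le C\sqrt r\,|v|\,|\nabla f| .
  \qedhere
\]
\end{proof}

It follows that a product of at most $B\sqrt r$ such stages has operator norm at
most $B$ for $|\cdot|_r$. If each factor is perturbed by at most $\epsilon$ in this
norm, expanding the product shows that it changes by at most
\begin{equation}
  B\bigl((1+B\epsilon)^{B\sqrt r}-1\bigr)\le B\sqrt r\,\epsilon ,\label{eq:telescope}
\end{equation}
provided the right hand side is small. From here on $\hat G_j$ denotes the actual
product of stages with $V=0$ which realizes $G_j$.

\paragraph{The potential.}
Differentiating (\ref{eq:lhmc}) shows that the derivative of a true reflection is
(\ref{eq:reflect}) with coefficients changed by $O(\kappa)$. If a stage has
linearized input $f$ and output $f'$, this amounts to a source with
$|v|\le C\kappa(|f|+|f'|)\le C\kappa\ell(|f|_\ell+|f'|_\ell)$. By
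Lemma~\ref{lem:stage} the derivative of the stage is within $C\kappa\ell^{3/2}$ of
$U$. By (\ref{eq:telescope}) the derivative of the whole product is within
$B\kappa\ell^2$ of $\hat G_j$. The first sweep of a cycle has
$\partial\phi_x/\partial p_x=(2d)^{-1/2}+O(\kappa)$. Thus condition (ii) of
Definition~\ref{def:complete} holds, with $\Gamma$ equal to $(2d)^{-1/2}\hat G_j$
restricted to one sublattice, and $|\Gamma v|_\ell\le B|v|$.

\paragraph{Transverse momenta.}
It remains to find $v_j$, linear in $f$, such that
\begin{equation}
  f=\sum_j\hat G_jv_j,\qquad|v_j|\le B|f|_\ell .\label{eq:goal}
\end{equation}
Splitting each $v_j$ into its even and odd parts then gives the maps $D_j$. We may
work with complex functions and take real parts at the end.

Group the plane waves according to cosets of the group of wave vectors generated
by $\frac{2\pi}L(1,\dots,1)$ and $\frac{2\pi}d(1,2,\dots,d)$. The resulting
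subspaces are orthogonal. They are invariant under $\Delta$ and under
multiplication by functions of $(n,\chi)$, and hence under all stages. It suffices
to prove (\ref{eq:goal}) in each of them.

Take a shortest wave vector of the coset, and let $k$ be its projection onto the
hyperplane $\sum_\mu k_\mu=0$. The functions of the subspace are
$f=e^{ik\cdot x}w(n,\chi)$, where $w$ is periodic in $n$ up to a fixed phase. The
phase affects neither Lemma~\ref{lem:reduced} nor Lemma~\ref{lem:stage}. We have
\[
  |f|=|w|,\qquad|\nabla f|\ge c|k|\,|f|,\qquad|\nabla w|\le|\nabla f|+C|k|\,|f| .
\]
Let $B_1$ be a large power of $\log\xi$. Let $r$ be the largest power of two with
$r\le\ell$ and $r|k|\le1/B_1$, or $r=1$ if there is none. Then
$1/r\le1/\ell+2B_1|k|$, so $|w|_r\le B|f|_\ell$. If $r=1$ the identity alone gives
(\ref{eq:goal}).

Suppose $r\ge2$. Acting on $w$, a stage differs from its $k=0$ version by the
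source
\[
  v(n,\chi)=\frac1d\sum_{\mu,\pm}\bigl(e^{\pm ik_\mu}-1\bigr)\,w(n\pm1,\chi\pm\mu),
\]
in which $w$ has its current values. These are values of the input $w$ or of the
output $w'$. Because $\sum_\mu k_\mu=0$, the colour averages contribute at most
$C|k|^2(|w|+|w'|)$ to $|v|$. The spare parts contribute at most
$C|k|(|\nabla w|+|\nabla w'|)$. This second contribution is annihilated by $E$: in
a long stage it is spare, and in a short stage $E=0$. It is therefore not
amplified. By Lemma~\ref{lem:stage}, a stage with slabs of at most $r$ layers is
within $C(|k|^2r^{3/2}+|k|)$ of its $k=0$ version in the operator norm of
$|\cdot|_r$.

For odd $d$, each parallel application of the $\sX_n$ is in error by a further
$C\ell^{-2}$. The exact $\sX_n$ preserve $|\nabla w|$ and move $w$ by at most
$C|\nabla w|$, so (\ref{eq:telescope}) applies to them too. Altogether, for
$s_j\le r$, the action of $\hat G_j$ on $w$ is within $B(|k|r+\ell^{-3/2})$ of
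$G_j$. This $B$ does not depend on $B_1$.

Choose $B_1$ large enough. With the $v_j$ of Lemma~\ref{lem:reduced}, the map
$w\mapsto\sum_j\hat G_jv_j(w)$ is then within $1/2$ of the identity for
$|\cdot|_r$. Composing the $v_j$ with its inverse proves (\ref{eq:goal}).

\section{From Completeness to a Spectral Gap}\label{app:B}

We compare the algorithm with a Fourier accelerated Langevin equation, by
integrating by parts in the momenta. A related use of divergences to bound the gap
of a discrete chain appears in \cite{kook}.

Put $A=-\Delta+\ell^{-2}$ and $\cE(G)=\av{(\partial G,A^{-1}\partial G)}$. Let
$\cL\ge0$ be the self-adjoint operator on $L^2(\nu)$ with this quadratic form.
Smooth functions of compact support form a core for $\cL$, and they satisfy
Bochner's identity \cite{bgl}
\begin{equation}
  \|\cL U\|^2=\bigl\langle\|A^{-1/2}\partial^2U\,A^{-1/2}\|_{\rm HS}^2\bigr\rangle
  +\av{(X,\partial^2S\,X)},\qquad X=A^{-1}\partial U.\label{eq:bochner}
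\end{equation}
The same statements hold with $A$ replaced by the identity, and we call that
operator $\cL_1$. Let $\gamma=\ell^2/(3\xi^2)$.

\begin{lemma}\label{lem:langevin}
If $V''\ge-\ell^{-2}$ and (\ref{eq:poincare}) holds, then $\gamma\Var F\le\cE(F)$.
\end{lemma}

\begin{proof}
Let $\av F=0$ and $U=\cL_1^{-1}F$, so that $\av{|\partial U|^2}\le\xi^2\|F\|^2$.
Since $\partial^2S\ge A-2\ell^{-2}$, Bochner's identity for $\cL_1$ gives
\[
  \av{(\partial U,A\,\partial U)}\le(1+2\xi^2/\ell^2)\|F\|^2\le\|F\|^2/\gamma .
\]
Apply the Cauchy--Schwarz inequality to $\|F\|^2=\av{(\partial F,\partial U)}$.
\end{proof}

The next two lemmas assume (\ref{eq:curv}) and a complete family, but not
(\ref{eq:poincare}). Fix $F\in L^2(\nu)$ and put
\[
  \cD^2=\sum_{j=0}^J\bigl(\|F\|^2-\|P_jF\|^2\bigr).
\]
By convexity of the squared norm,
\begin{equation}
  \|PF\|^2\le\|F\|^2-\cD^2/(J+1).\label{eq:convex}
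\end{equation}

\begin{lemma}\label{lem:ibp}
For $G$ and $U$ in the domain of $\cL$,
\[
  |\av{G\,\cL U}|\le B\bigl(\|F-G\|+\cD\bigr)\bigl(\|\cL U\|+\cE(U)^{1/2}\bigr)
  +B\kappa\ell^2\,\cE(G)^{1/2}\cE(U)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may take $G$ and $U$ smooth with compact support. Let $X=A^{-1}\partial U$, so
that $\av{|X|_\ell^2}=\cE(U)$. Run the cycle $j$ from a field $\phi$ in
equilibrium, with output $\phi'$, and define
\[
  Z=D_jX(\phi'),\qquad H=(p,Z)-\operatorname{tr}\partial_pZ .
\]
Gaussian integration by parts in $p$ shows that $H$ has zero mean given $\phi$,
and that
\[
  \av{G(\phi')H}=\av{(\partial G(\phi'),\partial_p\Phi_j\,Z)},\qquad
  \av{H^2}\le\av{|Z|^2}+\av{\|\partial_pZ\|_{\rm HS}^2}.
\]
Now
\[
  \partial_pZ=(D_jA^{-1/2})\,(A^{-1/2}\partial^2U\,A^{-1/2})\,(A^{1/2}\partial_p\Phi_j),
\]
and the outer factors have operator norm at most $B$. Using (\ref{eq:bochner}) and
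$\partial^2S\ge-A$, we get $\av{H^2}\le B(\|\cL U\|^2+\cE(U))$.

We may subtract $P_jF(\phi)$ from $G(\phi')$ without changing $\av{G(\phi')H}$.
Since $\av{(F(\phi')-P_jF(\phi))^2}=\|F\|^2-\|P_jF\|^2$, this gives
\[
  |\av{G(\phi')H}|\le(\|F-G\|+\cD)\av{H^2}^{1/2}.
\]
On the other hand $\phi'$ has distribution $\nu$. By (ii), $\av{G(\phi')H}$
therefore differs from $\av{(\partial G,\Gamma_jD_jX)}$ by at most
$B\kappa\ell^2\cE(G)^{1/2}\cE(U)^{1/2}$. By (i) the latter expectations sum over
$j$ to $\av{(\partial G,X)}=\av{G\,\cL U}$.
\end{proof}

Let $F_I$ be the spectral projection of $F$ for $\cL$ onto an interval $I$, and
put $\beta(\omega)=\|F_{[\omega,\infty)}\|$.

\begin{lemma}\label{lem:bands}
For large $\xi$ we have $\beta(\gamma/2)\le B\gamma^{-1/2}\cD+\frac12\|F\|$.
\end{lemma}

\begin{proof}
The heatbath controls the top of the spectrum. Let $F'$ be the conditional
expectation of $F$ given the odd sites, and $G=P_0F$ that of $F'$ given the even
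sites. Then $\|F-G\|^2\le2\cD^2$. The function $G$ depends only on the even sites,
and for even $x$
\[
  \partial G/\partial\phi_x=\sum_{y\sim x}\Cov(F',\phi_y\mid\mbox{even sites}).
\]
Given the even sites, the odd variables are independent with variance at most
$1/(2d-\kappa)$. Bessel's inequality therefore gives
$\av{|\partial G|^2}\le C(\|F'\|^2-\|G\|^2)\le C\cD^2$. Thus
$\cE(G)\le C\ell^2\cD^2$, and
\begin{equation}
  \beta(\ell^2)\le\|F-G\|+\ell^{-1}\cE(G)^{1/2}\le C\cD .\label{eq:top}
\end{equation}

Next let $0<\omega<\omega'$. Apply Lemma~\ref{lem:ibp} with $G=F_{[0,\omega')}$
and $U=\cL^{-1}F_{[\omega,\omega')}$. Writing $y=\|F_{[\omega,\omega')}\|$, we have
$\av{G\,\cL U}=y^2$, $\|\cL U\|=y$, $\cE(U)\le y^2/\omega$ and
$\cE(G)\le\omega'\|F\|^2$. Since $\beta(\omega)\le y+\beta(\omega')$,
\[
  \beta(\omega)\le B(1+\omega^{-1/2})\bigl(\beta(\omega')+\cD\bigr)
  +B\kappa\ell^2(\omega'/\omega)^{1/2}\|F\| .
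\]
Let $N=\lceil1/\delta\rceil$. Use this inequality for consecutive members of the
sequence $\gamma/2,\,1,\,\ell^{2/N},\,\ell^{4/N},\dots,\ell^2$, and finish with
(\ref{eq:top}). The number of steps is fixed, so
\[
  \beta(\gamma/2)\le B\gamma^{-1/2}\bigl(\cD+\kappa\ell^{2+1/N}\|F\|\bigr).
\]
Finally $\gamma^{-1/2}\kappa\ell^{2+1/N}=\sqrt3\,\kappa\xi\ell^{1+1/N}
\le\sqrt3\,\xi^{-\delta}$, which beats any power of $\log\xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
If $\av F=0$, then $\beta(\gamma/2)=\|F\|$ by Lemma~\ref{lem:langevin}.
Lemma~\ref{lem:bands} gives $\cD^2\ge\gamma\|F\|^2/B$, and (\ref{eq:convex})
completes the proof.
\end{proof}

\section{Large Fields in $\phi^4_2$}\label{app:C}

We prove Theorem~\ref{thm:phi4}. Constants may now depend on $\lambda$ and
$m_0^2$, and $\vartheta$ denotes a quantity of the form $C\exp(-c\log^3L)$.

\paragraph{Truncation.}
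Choose a smooth even potential $\tilde V$ which equals $V$ for
$|\phi|\le\log^3L$ and satisfies $L^{-2}\le\tilde V''\le BL^{-2}$ elsewhere. It
obeys (\ref{eq:curv}) for large $L$. Let $\tilde\nu$ be its equilibrium
distribution.

Replace $V-\phi^2/(2L^2)$ by its convex envelope. This shows that $V$ is within
$CL^{-2}\log^2L$ of an even potential whose second derivative is at least
$L^{-2}$, and the same is true of $\tilde V$. For such a potential the
Brascamp--Lieb inequality \cite{bl} bounds the moments of $\phi_x$ by those of a
Gaussian of variance $(-\Delta+L^{-2})^{-1}_{xx}\le C\log L$. Under both $\nu$ and
$\tilde\nu$, therefore,
\begin{equation}
  \Pr(|\phi_x|>y)\le C\exp\bigl(C\log^2L-cy^2/\log L\bigr).\label{eq:tail}
\end{equation}
In particular $\max_x|\phi_x|\le\log^2L$ except with probability $\vartheta$. The
two distributions agree when conditioned on this event, so they are within
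$\vartheta$ in total variation.

If the field and the momentum are at most $\log^2L$ before an LHMC update, energy
conservation keeps $|\phi_x|\le C\log^2L$ along the trajectory. The updates for $V$
and $\tilde V$ then coincide. With neighbours of this size the two heatbath
distributions are within $\vartheta$. By stationarity and a union bound, the two
equilibrium runs of either scheme can be coupled to agree for $L$ sweeps except
with probability $\vartheta$. It thus suffices to prove the upper bounds for
$\tilde V$.

\paragraph{Upper bounds.}
Let $\cL$, $\cE$, $P$ and $\|\cdot\|$ refer to $\tilde\nu$. Take $|F|\le2$ with
zero mean, and put $F_t=e^{-t\cL}F$. Since $\partial^2S\ge-A$, the Bakry--\'Emery
gradient bound \cite[Theorem 4.7.2]{bgl} gives
$(\partial F_t,A^{-1}\partial F_t)\le C\sup F^2$ pointwise for $t\ge1$.

Lemma~\ref{lem:langevin} applies to $\nu$, because $V''\ge-CL^{-2}\log L$. Both
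$F_t$ and its gradient are bounded, so we may transfer the inequality for $F_t$ to
$\tilde\nu$:
\[
  \|F_t\|^2\le\gamma^{-1}\cE(F_t)+\vartheta\qquad(t\ge1).
\]
As $\frac d{dt}\|F_t\|^2=-2\cE(F_t)$, it follows that
$\|F_t\|^2\le Ce^{-2\gamma t}+\vartheta$. Choose $t$ with
$e^{\gamma t}=\vartheta^{-1/2}$. Then
\[
  \|F_{[0,\gamma/2)}\|^2\le e^{\gamma t}\|F_t\|^2\le C\vartheta^{1/2}.
\]
Lemma~\ref{lem:bands} and (\ref{eq:convex}) now give
$\|PF\|^2\le(1-\gamma/B)\|F\|^2+\vartheta$. The function $PF$ is again bounded by
$2$ with zero mean, so we may iterate:
\[
  \|P^nF\|^2\le4e^{-n\gamma/B}+n\vartheta .
\]
All covariances of observables bounded by one are therefore below $1/4$ after
$BT/\gamma\le\xi^{z+6\delta}$ sweeps. This number is less than $L$, and less than
$L^{z+\epsilon}$ if $6\delta<\epsilon$.

\paragraph{Lower bounds.}
Let $f=1/L$, so that $\M=(f,\phi)$ is the magnetization. Its density under $\nu$
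is bounded by the integral of the modulus of its derivative, and hence by
\[
  \av{|(f,\partial S)|}\le\av{V''(\phi_0)}^{1/2}\le B/L,
\]
where we have used (\ref{eq:tail}). By Theorem~\ref{thm:lower} with $R=L$ and
Chebyshev's inequality, for any $y>0$,
\[
  \Pr\bigl(\operatorname{sgn}\M(t)\ne\operatorname{sgn}\M(0)\bigr)
  \le2By/L+Ct^2L^{2\alpha}/y^2 .
\]
With $y=L/(20B)$ this is below $1/4$ for all $t\le L^{1-\alpha-\epsilon}$. The sign
of $\M$ has zero mean, so its autocovariance then exceeds $1/2$. Taking
$\alpha=2/3$ and $\alpha=1/2$ completes the proof.\qed

\end{document}
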